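# Calibrating small noise without a known exterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded latent variable, whose known smooth density follows a power law at each endpoint, is observed with small bounded additive noise. We find the minimax rates for the endpoints, location and scale of the noise when its exterior is unknown. Each noise tail is a power with unknown exponent times an unknown factor. The factor belongs to a smooth finite-dimensional family up to a relative error with a known doubling bound. One formula gives matching upper and lower bounds for all positive latent and noise powers and all such error bounds, with no cost for the unknown exponent. It contains the frontier, cusp and logarithmic rates that Schubr derived from known exteriors. For Hölder exteriors, the latent density need only be known through its endpoints, their powers and regularity bounds. Finally, we consider a noise density that is bounded above and below and has Sobolev smoothness $s\notin\{3/2,5/2,\dots\}$ on an unknown box. The minimax $W_p$ rate for its standardized law, $1\le p\le2$, is the sum of a shape rate and the calibration rate, and the second term can dominate.

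**Contents**

1. Introduction
2. Sharp calibration from an unknown exterior
3. Calibration with unknown latent weights
4. Wasserstein recovery with an unknown exterior

## 1 Introduction

Schubr [1] showed that the endpoints of a known latent law reveal the location and scale of a small additive noise. The main calibration result there, Theorem 4.1, gives the sharp rate when the standardized noise density is exactly $1/2$ near both ends of its support. Theorem 6.1 of [1] treats a known exterior with one other power. Section 2 below removes the known exterior, allows every positive noise power, and obtains both rates as special cases. Section 3 also removes most of the knowledge of the latent density. Section 4 shows that calibration, which is free in the Wasserstein estimation rates of [1, Theorem 2.1], can cost a power of the sample size once the exterior is unknown. Our results concern rates of estimation. We do not study limit experiments or adaptation to the bound on the tail error.

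## 2 Sharp calibration from an unknown exterior

A noise endpoint appears twice in the data. It moves the support frontier at its own end of the latent interval, and it moves an interior contact point at the opposite end. In each window we add up information over the depths at which the signal is visible and the tail error is below the sampling error. The better window gives the minimax rate.

### 2.1 Model and rates

The latent variable $X$ has a known density $g$ on $[L,U]$ that is smooth and positive on $(L,U)$. At distance $u$ from the endpoint $e\in\{-,+\}$ it equals $w_e(u)u^{r_e-1}$, where $r_e>0$ and $w_e$ is smooth and positive, including at zero. The data are $N$ independent copies of
$$Y=X+bW,$$
with $b>0$ known and $W$ independent of $X$. The noise lies in a known bounded interval, which we take to be $[-1/8,1/8]$ after rescaling $b$. The extreme points of its support are $S_\pm=c\pm a$. Put $M_e=Nb^{r_e}$ and $M_*=\max(M_-,M_+)$.

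Fix $B\ge2$, $y_0\in(0,1/8)$ and an integer $m\ge0$. We assume that the tails $F_e(y)=\Pr\{e(S_e-W)<y\}$ satisfy
$$F_e(y)=y^{\beta_e}\exp\{\ell_e(y)+R_e(y)\},\qquad |R_e(y)|\le\omega_e(y),\qquad 0<y\le y_0. \tag{1}$$
The known function $\omega_e:(0,1]\to[0,B]$ is nondecreasing, with $\omega_e(2y)\le B\omega_e(y)$. It may vanish identically or depend on $N$ and $b$. The unknown pair $(\beta_e,\ell_e)$ lies in a known set $\Theta_e$. Its members have $1/B\le\beta\le B$ and smooth $\ell$ with $\|\ell\|_{C^{m+2}[0,y_0]}\le B$, and any two of them satisfy
$$\|(\tilde\ell-\ell)^{(m+1)}\|_\infty\le B\Big(|\tilde\beta-\beta|+\sum_{j\le m}|(\tilde\ell-\ell)^{(j)}(0)|\Big). \tag{2}$$
The law of $W$ is otherwise arbitrary and need not have a density. There are three main examples, with $B$ taken large enough.

- *Known exterior.* Here $W=c+aZ$, with $c$ and $a>0$ in compact brackets. Near each end of $[-1,1]$ the density of $Z$ is a known power times a known smooth positive factor. Then $\ell_e(y)=\ell_e^Z(y/a)-\beta_e\log a$ for a known $\ell^Z_e$. Condition (2) holds with $m=0$, and $\omega_e=0$.
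- *Hölder exterior.* The density at depth $y\le y_0$ is $k_e(y)y^{\beta_e-1}$, where $k_e$ is unknown, bounded away from zero, and in a fixed $C^\gamma$ ball, $\gamma>0$. Expanding $\log\int_0^1t^{\beta_e-1}k_e(ty)\,dt$ gives (1), with a polynomial $\ell_e$ of degree at most $m=\lceil\gamma\rceil-1$ and $\omega_e(y)\asymp y^\gamma$.
- *Power envelope.* With $\ell_e=0$ and $\omega_e=B$, condition (1) says only that $F_e(y)\asymp y^{\beta_e}$.

For the target $S_e$, write $\beta=\beta_e$ and $\omega=\omega_e$, and define two windows:
$$\begin{array}{lll}\text{frontier:}&(r,M)=(r_e,M_e),&\mu(h)=h^{r+\beta},\\[2pt] \text{contact:}&(r,M)=(r_{-e},M_{-e}),&\mu(h)=h\int_h^2t^{r+\beta-2}\,dt.\end{array}$$
In either window put $I(h)=Mh^{2(r+\beta)}/\mu(h)$ for $0<h\le1$. With the convention $\inf\emptyset=1$, set
$$h_0=\inf\{h:I(h)\ge1\},\qquad h_1=\inf\{h\ge h_0:\omega(h)^2I(h)\ge1\},$$
$$\rho=\Big(h_0^{-2}+\int_{h_0}^{h_1}I(h)\,\frac{dh}{h^3}\Big)^{-1/2}. \tag{3}$$
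Let $\rho_e$ be the smaller of the two values of $\rho$.

A *reference law* is a law satisfying (1) with $R_\pm=0$ and $S_+-S_->2y_0$, whose density is smooth and positive on $(S_-,S_+)$.

**Theorem 2.1.** *Let $b$ be below a fixed small constant and $M_*$ above a fixed large constant. The following bounds hold uniformly in $N$, $b$ and $\omega_\pm$.*

1. *There is one estimator such that $\mathbb E(\widehat S_e-S_e)^2\lesssim\rho_e^2$ uniformly over all laws satisfying (1), where $\rho_e$ is evaluated at the true $\beta_e$.*
2. *Fix a reference law, and consider the laws satisfying (1) with its values of $(\beta_\pm,\ell_\pm)$. The minimax expected absolute error and root mean squared error have order $\rho_e$ for $S_e$. They have order $\max(\rho_-,\rho_+)$ for $a$ and for $c$.*

*The orders in part 2 also hold over the known exterior and Hölder exterior classes with fixed $\beta_\pm$, provided they contain a reference law that meets their bracket and norm constraints strictly.*

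To make (3) explicit, take $\omega_e(y)=\varepsilon y^\gamma$ with $\gamma\ge0$ fixed and $0\le\varepsilon\le B$. Replacing $M$ by $\max(M,2)$, define
$$\Phi_\nu(M)=\begin{cases}M^{-1/\nu},&\nu<2,\\ \big[M\log\big(2+M^{1+\gamma}/(1+\varepsilon^2M)\big)\big]^{-1/2},&\nu=2,\\ M^{-1/2}(1+\varepsilon^2M)^{(\nu-2)/(4\gamma+2\nu)},&\nu>2,\end{cases}$$
$$\Phi^*_\nu(M)=\begin{cases}\Phi_\nu(M),&\nu<1,\\ (\log M)/M,&\nu=1,\\ \Phi_{2\nu-1}(M),&\nu>1.\end{cases}$$

**Corollary 2.2.** *For this $\omega_e$ and fixed $\beta_e$, uniformly in $\varepsilon$,*
$$\rho_e\asymp\min\{\Phi_{r_e+\beta_e}(M_e),\ \Phi^*_{r_{-e}+\beta_e}(M_{-e})\}.$$

Indeed, in the contact window with $r+\beta=1$ we have $I(h)=Mh/\log(2/h)$, so $\rho\asymp h_0\asymp(\log M)/M$. In every other case $I(h)\asymp Mh^\nu$, where $\nu$ is the index of the relevant $\Phi_\nu$. Then $h_0\asymp M^{-1/\nu}$ and $h_1\asymp(1+\varepsilon^2M)^{-1/(2\gamma+\nu)}$, and integration in (3) gives the formula.

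The case $\varepsilon=0$, $\beta_e=1$ is [1, Theorem 4.1]. The case $\varepsilon=0$, $\beta_e=1-r_{-e}$ is [1, Theorem 6.1]. The corollary also shows what each rate requires of the exterior:

- The rates $\Phi_\nu$ with $\nu<2$, and the rate $(\log M)/M$, need only a power envelope.
- The critical rate $(M\log M)^{-1/2}$ survives under any positive Hölder smoothness and is lost under a power envelope.
- For $\nu>2$, the root rate survives exactly when $\varepsilon\lesssim M^{-1/2}$. At fixed $\varepsilon>0$ it becomes $M^{-(\gamma+1)/(2\gamma+\nu)}$.

Cusps, moving supports and poles in parametric families were studied by Prakasa Rao [2], Smith [3], and Ibragimov and Khas'minskii [4]. For direct observations, tail conditions like (1) and the balance defining $h_1$ go back to Hall [5], and unknown sharpness is treated in [6]. Goldenshluger and Tsybakov [7] obtain the rate $N^{-1/(r+\beta)}$ for an endpoint under a fixed bounded error. For $\beta=1$ and fixed $\varepsilon$, our contact exponents are those known for a jump in deconvolution. See Neumann [8] for Lipschitz densities and [9, 10] for white noise.

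From [1] we take the two windows, exact boundary probes, localization by halving a bandwidth, and moment matching in the lower bound. Our last estimation step is a one-step correction in the manner of Le Cam. The additions here are the stability bound (11), which is uniform in the depth and the unknown tail, and a combination of depths that attains (3) in all regimes at once.

### 2.2 Probes in the two windows

By reflection take $e=+$, drop that subscript from the tail quantities, and write $T=S_+$. Fix a window and put $\sigma=r+\beta$ and $\alpha=1/B$. By (1), $F(y)\asymp y^\beta$ on $(0,2]$. For $0<h\le h'\le1$,
$$h^\sigma\lesssim\mu(h)\lesssim(h/h')^\alpha\mu(h')\lesssim1,\qquad (h/h')^{2\sigma}I(h')\lesssim I(h)\le(h/h')^\alpha I(h'). \tag{4}$$
In the contact window the last inequality follows from $\mu(h)=h^\sigma\int_1^{2/h}t^{\sigma-2}dt$. For the upper bound on $\mu(h)$, split its defining integral at $h'$ and use $t^\sigma\le h'^{\,\sigma-\alpha}t^\alpha$ below $h'$.

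By (4), replacing $I$ or $\omega$ by a comparable function changes $h_0$, $h_1$ and $\rho$ by bounded factors. Also $I(h_0)\le1$, and doubling gives
$$\rho\le h_0,\qquad \rho\lesssim h_1I(h_1)^{-1/2},\qquad \omega(h_1)^2I(h_1)\lesssim1. \tag{5}$$
The last expression has order one when $h_1<1$.

**Window masses.** Put $V=(Y-U)/b$ in the frontier window and $V=(Y-L)/b$ in the contact window. Then $V=W-\xi$ or $V=W+\xi$, respectively. Here $\xi\ge0$ is independent of $W$ and has density $b^rG(u)$, with $G(u)=w(bu)u^{r-1}$. We have
$$\Pr\{|V-T|\le h\}\lesssim b^r\mu(h)\quad(h\le1),\qquad \Pr\{|V-T|\le2\}\lesssim b^r. \tag{6}$$
The second event forces $\xi\le9/4$. In the frontier window the first event forces $\xi\le h$ and $T-W\le h$. In the contact window its probability given $T-W=y$ is $O(b^rh(h+y)^{r-1})$, and summing over dyadic ranges of $y$ gives (6).

**Inverting the kernel.** Fix an integer $n>\max(r_-,r_+)$ and let $J(u)=u_+^{n-r-1}/\Gamma(n-r)$. On $[0,2]$, the convolution $J*G$ is $u^{n-1}$ times a smooth function of $bu$. Hence, as distributions on $(-\infty,2)$,
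$$\partial^n(J*G)=A(\delta_0+\kappa),\qquad A=\Gamma(r)w(0). \tag{7}$$
The function $\kappa$ vanishes on the negative half-line, and it and its derivatives are $O(b)$ on $[0,2]$. The Neumann series gives a convolution inverse $\delta_0+\kappa^*$ of $\delta_0+\kappa$ there, with $\kappa^*$ bounded.

Let $|z|\le1/8$ and $h\le1$. Suppose that $\phi$ is supported in $[z-h,z+h]$ and $|\phi^{(j)}|\lesssim h^{-j}$ for $j\le n$. In the frontier window set
$$\psi_0=J*\phi^{(n)},\qquad \psi=A^{-1}(\psi_0+\kappa^**\psi_0).$$
Then $G*\psi=\phi$ on $(-\infty,1/8]$, so $\mathbb E[b^{-r}\psi(V)\mid W]=\phi(W)$. Moving the derivatives onto $J$ when $v>z+2h$ shows that
$$|\psi_0(v)|\lesssim h^{-r}(1+|v-z|/h)^{-1-r}.$$
Thus $|\kappa^**\psi_0|\lesssim h^{1-r}$. Also $\psi$ vanishes to the left of $z-h$. In the contact window use the mirror image of this construction.

Suppose that $|z-T|\le Kh$ with $K\ge1$. Put $q=\sigma$ in the frontier window and $q=1$ in the contact window. Since $V\le T$ in the former and $V\ge-1/8$ in the latter, the preceding bounds give
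$$|\psi(V)|\lesssim K^qh^{-r}E_h,\qquad E_h=(1+|V-T|/h)^{-q}\mathbf 1\{|V-T|\le2\}.$$
The function $\mu(h)/h^q$ is nonincreasing. Summing (6) over dyadic shells therefore yields
$$\mathbb E E_hE_{h'}\lesssim b^r\mu(h)\log(2h'/h),\qquad h\le h'. \tag{8}$$

**Estimating the tail.** Put $n_0=m+\lceil B\rceil$. Let $\mathcal H$ be the Hilbert space of functions in $H^{n+2}(\mathbb R)$ that are supported in $[-1,1]$ and orthogonal to polynomials of degree at most $n_0$. For $\varphi\in\mathcal H$ take $\phi(v)=\int_{(z-v)/h}^\infty\varphi$. Let $\widehat\theta_{z,h}(\varphi)$ be the sample average of $b^{-r}\psi(V)$. It is unbiased for
$$\theta_{z,h}(\varphi)=\int\varphi(x)F(T-z+hx)\,dx.$$
Regard $\zeta_{z,h}=h^{-\beta}I(h)^{1/2}(\widehat\theta_{z,h}-\mathbb E\widehat\theta_{z,h})$ as an element of $\mathcal H^*$. Then
$$\mathbb E\|\zeta_{T,h}\|^k\le C_k\ \text{ for every }k\text{ if }I(h)\gtrsim1,\qquad \mathbb E\Big(\sum_h\lambda_h\zeta_{z,h}(\varphi)\Big)^2\lesssim K^{2q}\|\varphi\|^2\sum_h\lambda_h^2. \tag{9}$$
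The sum is over any finite set of dyadic $h\le1$ with $|z-T|\le Kh$.

For the first bound we use Bernstein's inequality in Hilbert space [11]. If independent centered vectors have norms at most $A_1$ and total second moment at most $A_2$, the norm of their sum exceeds $x$ with probability at most $2\exp\{-x^2/(2A_2+2A_1x)\}$. Here $A_1\lesssim(M\mu(h))^{-1/2}\lesssim I(h)^{-1/2}$, and $A_2\lesssim1$ by (8).

For the second bound, dominate the variance of one observation's contribution by its second moment. By (8) and (4), the coefficient of $|\lambda_h\lambda_{h'}|$ for $h\le h'$ is at most a constant times $K^{2q}\|\varphi\|^2(h/h')^{\alpha/2}\log(2h'/h)$. These coefficients are summable along rows and columns.

### 2.3 Comparing two tails

A *profile* is a tuple $(T,\beta,\ell,F)$ with $|T|\le1/8$ and $(\beta,\ell)\in\Theta$. Its measurable function $F$ vanishes on $(-\infty,0]$, satisfies (1), and obeys $C_0^{-1}y^\beta\le F(y)\le C_0y^\beta$ on $(0,2]$. The fixed constant $C_0$ is large enough to include every true tail. Monotonicity is not required. For a profile write
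$$F_\circ(y)=y^\beta\exp\ell(y),\qquad d(h)=h^{-\beta}\|\widehat\theta_{T,h}-\theta_{T,h}\|.$$
Tildes mark a second profile, compared with the same data.

We prove that there are constants $\eta,\bar h>0$ with the following property. If $h$ is dyadic and $d,\tilde d\le\eta$ at all dyadic scales in $[h,1]$, then
$$|\tilde T-T|\le h/8,\qquad h^{\tilde\beta-\beta}\asymp1. \tag{10}$$
If also $h\le\bar h$, then for $0<y\le h$,
$$\frac{|\tilde T-T|}{h}+\frac{|\log(\tilde F_\circ(y)/F_\circ(y))|}{\log(2h/y)}\lesssim d(h)+\tilde d(h)+\omega(h). \tag{11}$$

Put $t=(\tilde T-T)/h$ and suppose that $|t|\le1/4$. Given a smooth $u$ supported in $[0,3/4]$, cancel its moments by adding a polynomial times a fixed bump on $(-3/4,-1/2)$. Call the result $u^\sharp$. Both $u^\sharp$ and $u^\sharp(\cdot-t)$ belong to $\mathcal H$, and
$$\widehat\theta_{T,h}(u^\sharp)=\widehat\theta_{\tilde T,h}(u^\sharp(\cdot-t)).$$
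Both tails vanish where the correction is supported. Therefore
$$\Big|\int u(x)\{\tilde F(h(x+t))-F(hx)\}\,dx\Big|\lesssim\|u\|_{C^{n+2}}\{h^\beta d(h)+h^{\tilde\beta}\tilde d(h)\}. \tag{12}$$

**Localization.** At scale one $|t|\le1/4$ holds automatically. Suppose that it holds at scale $h$. Fix a nonzero smooth $\chi\ge0$ supported in $[1/2,3/4]$. With $u=\chi$, the two integrals in (12) have orders $h^{\tilde\beta}$ and $h^\beta$. These are therefore comparable if $\eta$ is small.

If $t<-1/8$, take for $u$ a fixed nonnegative bump on $[1/16,1/8]$. The left side of (12) has order $h^\beta$ and the right side is $O(\eta h^\beta)$, which is impossible for small $\eta$. Exchanging the profiles excludes $t>1/8$. Thus $|t|\le1/4$ at scale $h/2$, and induction proves (10).

**Stability.** Take $\bar h\le y_0$. Let $\delta=\tilde\beta-\beta$, and let $\pi$ be the Taylor polynomial of degree $m$ of $\tilde\ell-\ell$ at zero. Set
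$$\Pi(x)=\delta\log h+\pi(hx),\qquad \mathcal N=|t|+|\delta|+\|\Pi\|,$$
where the norm is the sum of the absolute coefficients. By (10), $\mathcal N\lesssim1$. Since $h^m\|\pi\|\le\|\Pi\|+|\delta\log h|$, condition (2) gives
$$\log\frac{\tilde F_\circ(hx)}{F_\circ(hx)}=\delta\log x+\Pi(x)+O(\mathcal Nh\log(2/h)),\qquad 0<x\le1. \tag{13}$$
Put $\Lambda(x)=\tilde\beta\log(1+t/x)+\delta\log x+\Pi(x)$. On the support of $\chi$ it follows that
$$\frac{\tilde F(h(x+t))}{F(hx)}=\exp\Lambda(x)+O\big(\omega(h)+\mathcal Nh\log(2/h)\big).$$

For every $|t|\le1/4$ the functions $t^{-1}\log(1+t/x)$, $\log x$, $1,x,\dots,x^m$ are linearly independent on any subinterval of $[1/2,3/4]$. The first is read as $1/x$ at $t=0$. To see the independence, differentiate and compare poles. Compactness in $t$ gives $\int\chi\Lambda^2\gtrsim\mathcal N^2$. Moreover $\|\chi\Lambda\|_{C^{n+2}}\lesssim\mathcal N$, and $\Lambda(\exp\Lambda-1)\gtrsim\Lambda^2$ because $\Lambda$ is bounded. Taking $u=\chi\Lambda$ in (12) yields
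$$\mathcal N^2\lesssim\mathcal N\{d(h)+\tilde d(h)+\omega(h)\}+\mathcal N^2h\log(2/h).$$
For small $\bar h$ the last term is absorbed, and (13) gives (11). We also take $\bar h$ so small that $F_\circ'(y)\asymp y^{\beta-1}$ on $(0,\bar h]$ for every profile.

### 2.4 Upper bounds

Split the sample into three parts of comparable size. For use in Section 3, we allow a bias
$$\|\mathbb E\widehat\theta_{z,h}-\theta_{z,h}\|\le\upsilon(h)h^\beta \tag{14}$$
at the true profile, where $\upsilon$ is known, $\upsilon\le\eta/2$ and $\upsilon\lesssim\omega$. In the present model $\upsilon=0$.

The discrepancy $d(h)$ is a continuous function of $(T,\beta,\theta_{T,h})$ in a separable space. All selections below can therefore be made measurably from a countable dense family of profiles.

**The exponent and the window.** Use the first part and a window with $M=M_*$. Let $h_*$ be dyadic of order $M_*^{-1/(4B+4n)}$, so that $I(h_*)\gtrsim M_*^{1/2}$. Select a profile with $d(h)<\eta$ at all dyadic $h\in[h_*,1]$, or an arbitrary profile if there is none. Call its exponent $\beta^\circ$.

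By (9), the true profile qualifies outside an event whose probability is smaller than every power of $1/M_*$. By (4), $h_0\gtrsim M_*^{-B}$ in both windows, so $\rho_+$ is at least a fixed power of $1/M_*$. The exceptional event is thus negligible once the final estimate is clipped to $[-1/8,1/8]$. Off that event, (10) gives
$$|\beta^\circ-\beta|<C_1/\log M_*.$$

Condition on such an outcome, and retain only the profiles whose exponents satisfy this inequality. At depths above any fixed power of $1/M_*$, their powers $y^\beta$ are comparable, and so are their functions $I$. Choose the window with the smaller $\rho$ when computed at $\beta^\circ$. From now on $I,h_0,h_1,\rho$ refer to this window and to $\beta^\circ$. Then $\rho\asymp\rho_+$, and (9) remains valid. Since $\rho_+\to0$ as $M_*\to\infty$, (3) and (4) show that $h_0\to0$.

**A pilot tail.** Let $h_2$ be the largest dyadic number not exceeding $\min(2h_1,\bar h)$. Let $\mathcal D$ and $\mathcal D_1$ be the dyadic numbers in $[h_0,1]$ and $[h_0,h_2]$. By (4) and (5),
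$$\sum_{h\in\mathcal D_1}I(h)h^{-2}\asymp\rho^{-2},\qquad \omega(h_2)\lesssim I(h_2)^{-1/2}. \tag{15}$$
Set $\tau(h_2)=I(h_2)^{-1/2}$, and $\tau(h)=I(h)^{-1/3}$ elsewhere on $\mathcal D$. Using the second part, choose a pilot profile, marked by tildes, that minimizes
$$\max_{h\in\mathcal D}\frac{(d(h)-\upsilon(h))_+}{\tau(h)}$$
to within one. Let $\Omega$ be one plus the value of this criterion at the true profile. By (4), $\sum_{\mathcal D}I(h)^{-1/6}\lesssim1$. Hence (9) shows that every moment of $\Omega$ is bounded. Both the pilot and the truth have discrepancy at most $\upsilon+\Omega\tau$.

We claim that, for a fixed $C$,
$$|\tilde T-T|\lesssim\Omega^ChI(h)^{-1/3},\qquad h\in\mathcal D_1, \tag{16}$$
$$\Big|\log\frac{\tilde F_\circ(y)}{F(y)}\Big|\lesssim\Omega^CI(h_2)^{-1/2}\log\frac{2h_2}{y},\qquad h_0/4\le y\le h_2. \tag{17}$$
Let $h_\Omega$ be the smallest $h\in\mathcal D$ with $\Omega I(h)^{-1/3}\le\eta/2$, and put $h_\Omega=2$ if there is none. By (4), $h_\Omega\lesssim\Omega^{3/\alpha}h_0$. By (10), $|\tilde T-T|\le h_\Omega/8$, and this is trivial when $h_\Omega=2$.

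For $h\ge h_\Omega$, (16) follows from (11) and (15). For $h<h_\Omega$ it follows from the bound just obtained and $I(h)\lesssim\Omega^3$. If $h_2\ge h_\Omega$, then (17) follows from (11) at $h_2$, together with (1) and (15). Otherwise $I(h_2)\lesssim\Omega^3$, while the left side of (17) is bounded because of the restriction on exponents. This proves the claim.

**Combining the depths.** On the third part compute, for $h\in\mathcal D_1$,
$$\widehat T_h=\tilde T+\frac{\widehat\theta_{\tilde T,h}(\chi^\sharp)-\int\chi(x)\tilde F_\circ(hx)\,dx}{\int\chi(x)\tilde F_\circ'(hx)\,dx}.$$
The denominator has order $h^{\beta-1}$. Take $\lambda_h>0$ proportional to $I(h)^{1/2}/h$ with $\sum\lambda_h^2=1$, and put $\widehat T=\sum\lambda_h^2\widehat T_h$. By (15), $\lambda_hh\asymp\rho I(h)^{1/2}$.

Condition on the pilot and write $t=(T-\tilde T)/h$. If $|t|\le1/4$, then $\theta_{\tilde T,h}(\chi^\sharp)=\int\chi(x)F(h(x+t))\,dx$. Replace $F$ by the comparable function $\tilde F_\circ$ using (17), and expand to first order in $t$. The remainder is $O(h^\beta t^2)$. With (14)–(16), the conditional bias of $\widehat T_h$ is at most a constant times
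$$\Omega^Ch\big\{I(h)^{-2/3}+I(h_2)^{-1/2}\log(2h_2/h)\big\},$$
after increasing $C$. If $|t|>1/4$, the envelope for $F$ bounds the bias by $O(h\{|t|+(1+|t|)^\beta\})$. By (16) this is $O(\Omega^Cht^2)$, so the same bound holds.

Since $\lambda_h\le1$, the conditional bias of $\widehat T$ is at most a constant times
$$\Omega^C\rho\sum_{h\in\mathcal D_1}\Big\{I(h)^{-1/6}+\Big(\frac{I(h)}{I(h_2)}\Big)^{1/2}\log\frac{2h_2}{h}\Big\}\lesssim\Omega^C\rho.$$
Both sums are controlled by the geometric growth in (4).

The centered part of $\widehat T$ is a combination of the $\zeta_{\tilde T,h}(\chi^\sharp)$ with coefficients $O(\rho\lambda_h)$. By (16), we may apply (9) with $K\lesssim\Omega^C$. The conditional variance is therefore at most $\rho^2$ times a polynomial in $\Omega$. Taking expectations proves part 1 of Theorem 2.1. The upper bounds for $a$ and $c$ follow because they are linear in $S_\pm$.

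### 2.5 Matching lower bounds

Let $F$ be the right tail of the reference law. Fix $y_0<y_1<S_+-S_--y_0$ and $y_0/y_1<\vartheta<1$. On $(0,y_1]$ we have $F'(y)\asymp y^{\beta-1}$ and $|F^{(j)}(y)|\lesssim y^{\beta-j}$.

Let $h_\dagger$ be the smaller of the two values of $h_1$. Put $H=y_1h_\dagger$ and $D=\lambda\rho_+$, where $\lambda$ is a small constant. By (5) and doubling,
$$D/H\lesssim\lambda,\qquad\text{and}\qquad D/H\lesssim\lambda\,\omega(\vartheta H/2)\quad\text{if }h_\dagger<1. \tag{18}$$

**The alternative.** We move only the part of the tail above depth $H$. Let $\chi_0$ be smooth, equal to one on $(-\infty,\vartheta]$ and to zero on $[1,\infty)$. Define
$$\Psi(y)=\chi_0(y/H)\{F(y-D)-F(y)\}+\Psi_1(y).$$
Here $\Psi_1$ is a polynomial times a rescaled bump on $(\vartheta H,H)$, chosen to make $\Psi$ orthogonal to polynomials of degree less than $n$. The first term has $L^1$ norm at most $DF(H)$, so $|\Psi_1^{(j)}|\lesssim DH^{\beta-1-j}$. Consequently
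$$\int_0^x|\Psi|\lesssim Dx^\beta\quad(x>0),\qquad |\Psi(y)|+y|\Psi'(y)|\lesssim Dy^{\beta-1}\quad(y\ge2D). \tag{19}$$

Under the alternative, give $T-W$ the distribution function $F+\Psi$. Its density is $F'(y-D)$ below $\vartheta H$ and $F'(y)(1+O(D/H))$ above. It is thus a probability law for small $\lambda$. Its right endpoint is $T-D$, and its left exterior is unchanged.

Measured from the new endpoint, its tail $F_1$ satisfies
$$F_1(y)-F(y)=\{1-\chi_0((y+D)/H)\}\{F(y+D)-F(y)\}+\Psi_1(y+D).$$
This vanishes for $y\le\vartheta H-D$, and its $j$th derivative is $O(Dy^{\beta-1-j})$ on $(0,y_0]$. If $h_\dagger=1$ it vanishes on all of $(0,y_0]$. Otherwise (18) shows that $F_1$ satisfies (1) for small $\lambda$.

In the Hölder class, the same derivative bounds show that $k_+$ changes by $O(DH^{-1-\gamma})=O(\lambda)$ in $C^\gamma$. The alternative is therefore admissible there too.

**Observation densities.** Use the frontier window for $Y\ge(L+U)/2$ and the contact window otherwise. On the relevant ranges $G(u)\asymp u^{r-1}$ and $|G^{(j)}(u)|\lesssim u^{r-1-j}$. In the coordinate $x=T-V$, the two observation densities are $b^rP$ and $b^r(P+\Delta)$, where
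$$P(x)=\int F'(y)G(\pm(x-y))\,dy,\qquad \Delta(x)=\int\Psi'(y)G(\pm(x-y))\,dy.$$
The plus sign belongs to the frontier window, and $G=0$ at negative arguments. Wherever $\Delta\ne0$,
$$P(x)\gtrsim\mu(|x|)/|x|\quad(0<|x|\le1),\qquad P(x)\gtrsim|x|^{r-1}\quad(|x|\ge1). \tag{20}$$
In the frontier window, restrict the integral to $y\le x/2$. In the contact window $\Delta=0$ for $x\ge H$. There, restrict to $2|x|\le y\le y_1$ if $|x|\le y_1/4$, and to a fixed interval beyond $y_1$ otherwise.

The *cost* of a region is $M\int(\sqrt{P+\Delta}-\sqrt P)^2$ over that region. It is at most $M\int\Delta^2/P$. The costs add up to $N$ times the squared Hellinger distance.

*Far region, $|x|\ge2H$.* Integrate by parts and use the vanishing moments of $\Psi$. This gives $|\Delta(x)|\lesssim DH^{\beta+n}|x|^{r-2-n}$. By (4), (20) and $n>r$, we have $M\Delta^2/P\lesssim D^2I(H)|x|^{-3}$. The cost is $O(D^2I(H)H^{-2})$.

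*Middle region, $4D\le|x|\le2H$.* Consider first the depths $y\le2|x|$. Integrate by parts on $y\le|x|/2$, and use the pointwise bound on $\Psi'$ on the rest. By (19), these depths contribute $O(D|x|^{\sigma-2})$ to $\Delta$. Their cost is $O(D^2\int_{4D}^{2H}I(h)h^{-3}dh)$.

*Tip, $|x|\le4D$.* In the frontier window, and in the contact window with $\sigma<1$, add the two masses. By (6) the whole tip costs $O(MD^\sigma)=O(I(D))$. In the contact window with $\sigma\ge1$, the depths $y\le8D$ contribute to $|\Delta|$ at most a constant times
$$D^{\sigma-1}\{\log(16D/|x|)+\log(16D/|x-D|)\}.$$
Here $P\gtrsim\mu(D)/D$, so their cost is again $O(I(D))$.

*Remaining depths.* For $|x|\le2H$, depths $y>\max(2|x|,8D)$ enter only in the contact window. They contribute $O(D\int y^{\sigma-3}dy)$, where the integral runs over those depths up to $H$. If $\sigma<2$ this is $O(D\max(|x|,D)^{\sigma-2})$, a size already treated. If $\sigma\ge2$ it is $O(DH^{\sigma-2}\log(4H/|x|))$ and $P\gtrsim1$. The cost is then $O(D^2I(H)H^{-2})$.

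In each window $2H\le h_1$ and $D\le\lambda\rho\le\lambda h_0$. Also $I(h)\le(h/h_0)^\alpha$ below $h_0$. The total cost of the window is therefore at most a constant times
$$I(D)+D^2\int_D^{h_1}I(h)h^{-3}\,dh\lesssim\lambda^\alpha+\lambda^2.$$
For small $\lambda$ the two $N$-sample laws are within total variation distance $1/2$. They differ by $D$ in $S_+$ and by $D/2$ in both $a$ and $c$. Le Cam's two-point bound, applied at either endpoint, proves part 2 and its Hölder version.

**Known exteriors.** This class ties the exterior to the scale, so one more comparison is needed. Since $\omega=0$, we have $H=y_1$ and, by (5), $D\lesssim\lambda M_*^{-1/2}$.

Let $f_1$ be the alternative density above. Let $f_2$ be the affine image of the reference density with the same support as $f_1$. The power laws at the two ends and smoothness between them give $|f_2-f_1|\lesssim Df_1$. Add to $f_2$ a smooth interior correction of size $O(D)$ that matches the moments of $f_1$ through degree $n$. The corrected $f_2$ has the prescribed exterior, and it still satisfies this inequality.

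For $|x|\le1$ the two observation densities have ratio $1+O(D)$. For $|x|\ge1$ they differ by $O(b^rD|x|^{r-2-n})$, and both have order $b^r|x|^{r-1}$. The additional cost is $O(M_*D^2)=O(\lambda^2)$. The triangle inequality for Hellinger distance completes the proof of Theorem 2.1.

## 3 Calibration with unknown latent weights

The probes above use $g$ through $A$ and $\kappa^*$. When the noise exterior is already unknown, this correction can be omitted. The latent weight then becomes part of the unknown tail.

### 3.1 Model and result

Suppose that $L$, $U$ and $r_\pm$ are known but $g$ is not. Within a fixed distance of each endpoint assume that $g=w_e(u)u^{r_e-1}$, with $w_e\ge1/B$ and $\|w_e\|_{C^{n+n_0+2}}\le B$. The integers $n,n_0$ are those of Section 2.2. Elsewhere on $[L,U]$ the density is arbitrary.

**Theorem 3.1.** *Suppose that the functions $\ell_e$ in (1) are polynomials of degree at most $m$, and that $\omega_e(y)\ge by^{m+1}$. Then part 1 of Theorem 2.1 holds uniformly over these latent densities, for an estimator that does not use $g$.*

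Every Hölder exterior class meets the hypothesis for small $b$. The rate is sharp whenever the latent class contains a density as in Section 2.1, because the lower bound holds with that density known. The calibration theorems of [1] assume that both $g$ and the noise exterior are given.

### 3.2 The tail seen by uncorrected probes

Use $\psi_0$ in place of $\psi$. The bounds (6), (8) and (9) are unchanged. The kernel $\kappa$ in (7) has $C^{n_0+2}$ norm $O(b)$ on $[0,2]$. Extend it from $[0,2]$ to $[-2,2]$ with a norm of the same order. Writing $y=T-z+hx$, we have
$$\mathbb E\widehat\theta_{z,h}(\varphi)=A\int\varphi(x)\Big\{F(y)+\int_0^2\kappa(u)F(y\mp u)\,du\Big\}dx,$$
with the minus sign in the frontier window.

For the contact window put $\kappa_1(u)=\int_0^u\kappa$. Fubini's theorem gives
$$\int_0^2\kappa(u)F(y+u)\,du=\kappa_1(2)-\mathbb E\kappa_1(T-W-y)-\int_0^2\kappa(-u)F(y-u)\,du.$$
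The derivative of order $n_0+1$ of the first two terms on the right is $O(b)$. By the vanishing moments of $\varphi$, these terms contribute $O(bh^{n_0+1}\|\varphi\|)$.

Thus (14) holds in either window with $\upsilon(h)=Cbh^{m+1}$, once $F$ is replaced by
$$\bar F(y)=A\Big\{F(y)+\int_0^2k(u)F(y-u)\,du\Big\}.$$
Here $k(u)=\kappa(u)$ in the frontier window and $k(u)=-\kappa(-u)$ in the contact window.

It remains to check that $\bar F$ defines a profile. It vanishes for $y\le0$. Since $F$ is monotone, $\bar F\asymp F$ on $(0,2]$ for small $b$. For $y\le y_0$,
$$\frac{\bar F(y)}{AF(y)}=1+y\int_0^1k(y(1-t))\,t^\beta\exp\{\ell(ty)-\ell(y)\}\,dt+O(b\,\omega(y)).$$
The integral term has $C^{m+1}$ norm $O(b)$. Take logarithms and expand to degree $m$. Then $\bar F$ satisfies (1) with the same $\beta$, a polynomial with bounded coefficients, and an error $O(\omega(y)+by^{m+1})=O(\omega(y))$.

Enlarge the bounds on the polynomial, on $\omega$ and on $C_0$ by fixed factors, and take $b$ so small that $\upsilon\le\eta/2$. Section 2.4 now applies. The two windows see different profiles, but those profiles share $T$ and $\beta$, and only $\beta^\circ$ is passed from one window to the other. This proves Theorem 3.1.

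## 4 Wasserstein recovery with an unknown exterior

Standardizing the noise requires both endpoints in every coordinate. With a known exterior this does not affect the recovery rate. If the unknown part of the density reaches the boundary, the slowest endpoint adds its own term.

### 4.1 Model and result

Let $X\in\mathbb R^d$ have independent coordinates with known densities as in Section 2.1, with powers $r_{i,\pm}$. Observe $N$ independent copies of the vector with coordinates $Y_i=X_i+b_i(c_i+a_iZ_i)$, where $Z$ is independent of $X$. The $b_i$ are known. The parameters $c_i$ and $a_i>0$ lie in compact brackets with nonempty interiors. The density $f$ of $Z$ on $Q=[-1,1]^d$ satisfies
$$\|f-2^{-d}\|_{H^s(Q)}\le B,\qquad 1/B\le2^df\le B.$$
Put $r_i=\min_\pm r_{i,\pm}$, $R_*=\sum_ir_i$ and $M=N\prod_ib_i^{r_i}$, and define
$$\delta_M=\begin{cases}M^{-1/2},&d+2R_*<2,\\ (\log M/M)^{1/2},&d+2R_*=2,\\ M^{-(s+1)/(2s+d+2R_*)},&d+2R_*>2.\end{cases}$$
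Let $\rho_{i,e}$ be the rate of Corollary 2.2 in coordinate $i$, with $\beta_e=1$, $\varepsilon=1$ and $\gamma=(s-1/2)_+$.

**Theorem 4.1.** *Let $s\ge0$, $s\notin\{3/2,5/2,\dots\}$, and $1\le p\le2$. Uniformly for small $b_i$ and large $M$, the minimax expected $W_p$ error for $f$ has order*
$$\delta_M+\max_{i,e}\rho_{i,e}.$$

Take for instance $d=1$, $s>1/2$, $r_-=r>1/2$ and $r_+\ge2r$. The rate is then $M^{-(2s+1)/(4s+4r)}$, which exceeds $\delta_M$ by a power of $M$. For the latent density $2(1-x)$ on $[0,1]$ and $s=1$, it is $M^{-3/8}$, whereas $\delta_M=M^{-2/5}$.

Theorem 2.1 of [1], with uniform reference, gives the minimax order $\delta_M$ when $f-2^{-d}$ is supported in a fixed smaller cube and lies in a Sobolev ball of any fixed positive radius. We use its lower bound, which is the only theorem of [1] on which our proofs rely. The Fourier probes and the negative Sobolev bound for an affine error follow [1, Section 2.3].

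### 4.2 Upper bound

Each marginal of $f$ is bounded above and below and has bounded $H^s$ norm. If $s>1/2$, Sobolev embedding gives it a Hölder exterior of order $s-1/2$. This is where the exclusion on $s$ is used. If $s\le1/2$, it has a power envelope. Theorem 2.1, applied to half the sample, gives estimates within the brackets whose total absolute error $E_0$ satisfies $\mathbb EE_0\lesssim\max\rho_{i,e}$.

Condition on these estimates. Let $f^\star$ be the density of the vector $Z^\star$ with coordinates $(c_i+a_iZ_i-\widehat c_i)/\widehat a_i$. Place all possible supports inside a fixed torus. The linear interpolants between $Z$ and $Z^\star$ have uniformly bounded densities. Differentiating the expectation of a test function along them gives $\|f^\star-f\|_{H^{-1}}\lesssim E_0$.

The Fourier coefficient $f^\star_j$ is the expectation of a product of exponentials in the coordinates $c_i+a_iZ_i$. Cut off each exponential smoothly outside the noise range and apply the map $\phi\mapsto\psi$ at the latent endpoint of power $r_i$. Splitting $\phi$ by a partition of unity of width $\langle j_i\rangle^{-1}$ and summing the bounds on $\psi_0$ gives $|\psi|\lesssim\langle j_i\rangle^{r_i}$.

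The product of these probes vanishes outside an event of probability $O(\prod b_i^{r_i})$. The other half of the sample therefore gives unbiased estimates $\check f_j$ of $f_j^\star$ with variance $O(M^{-1}\langle j\rangle^{2R_*})$.

Take integers $\Lambda\asymp M^{1/(2s+d+2R_*)}$ and $k>d+R_*$, and put
$$\|u\|_*^2=\sum_j\langle j\rangle^{-2}(1+|j|/\Lambda)^{-2k}|u_j|^2.$$
Summing the variances gives $\mathbb E\|\check f-f^\star\|_*^2\lesssim\delta_M^2$. Choose $\widehat f$ from a countable dense part of the class so as to minimize $\|\widehat f-\check f\|_*$ to within $\delta_M$. Then $u=\widehat f-f$ satisfies
$$\mathbb E\|u\|_*\lesssim\delta_M+\max_{i,e}\rho_{i,e}.$$

The zero extension of $u$ may jump at $\partial Q$, so its Fourier tail does not reflect the smoothness $s$. Instead let $\|\phi\|_{H^1(Q)}\le1$. Extend $\phi$ to the torus and mollify at scale $1/\Lambda$. This gives $\phi_1$ with $\|\phi-\phi_1\|_2\lesssim1/\Lambda$.

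Divide $Q$ into cubes of side $2/\Lambda$. On each cube let $\phi_2$ be a polynomial times a rescaled bump, chosen so that $\phi-\phi_1-\phi_2$ is orthogonal there to polynomials of degree at most $s$. By scaling, $\|\phi_2\|_2\lesssim1/\Lambda$ and $\|\phi_1+\phi_2\|_{H^l}\lesssim\Lambda^{l-1}$ for $1\le l\le k+1$. Hence
$$\Big|\int u(\phi_1+\phi_2)\Big|\lesssim\|u\|_*.$$
By the Bramble–Hilbert lemma [12], $u$ is within $O(\Lambda^{-s}\|u\|_{H^s(Q)})$ in $L^2(Q)$ of a piecewise polynomial of that degree. Therefore
$$\sup_{\|\phi\|_{H^1(Q)}\le1}\Big|\int_Qu\phi\Big|\lesssim\|u\|_*+\Lambda^{-s-1}\lesssim\|u\|_*+\delta_M.$$

For densities bounded below on $Q$, the left side controls $W_2(\widehat f,f)$. This is the Benamou–Brenier formula [13] applied to their linear interpolation, with flux $\nabla v$, where $v$ solves the Neumann problem $-\Delta v=u$. Since $W_p\le W_2$, the upper bound follows.

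### 4.3 Matching lower bound

Our class contains that of [1, Theorem 2.1] with uniform reference and a small radius. This gives the lower bound $\delta_M$.

For $\rho_{i,+}$, start from the uniform $f$ and an interior calibration. Use the alternative of Section 2.5 in coordinate $i$, and leave the other coordinates independent and unchanged. The Hellinger distance is the same as in one dimension.

On its support, the new marginal density differs from the old constant by a function supported on an interval of length at most $H$, whose $j$th derivative is $O(DH^{-1-j})$. By (18), $D/H\lesssim\lambda H^\gamma$. This function is therefore $O(\lambda)$ uniformly, and its $H^s$ norm is $O(DH^{-1/2-s})=O(\lambda)$. Standardization changes the constant by a factor $1+O(D)$. The alternative thus belongs to the class for small $\lambda$.

Since $\int\Psi=0$, the mean of $W_i=c_i+a_iZ_i$ is the same under both laws. The standardized mean
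$$\mathbb EZ_i=\frac{2(\mathbb EW_i-S_-)}{S_+-S_-}-1$$
moves from $0$ to $D/(2a_i-D)$, where $a_i$ is the reference scale. The two standardized laws are consequently at $W_1$ distance at least a constant times $\rho_{i,+}$. The two-point bound and reflection complete the proof of Theorem 4.1.
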